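# Posterior Convergence under Order-Dependent Incomplete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample from a finite set is reported only through a record. We assume that the records of consecutive batches can be pooled and that the latest observation can be retracted. The record may depend on the order of the data, as a product in a noncommutative group does. We compare Bayesian inference from the record with relative entropy minimization subject to the averages that the record determines. For distributions and averages kept away from the boundary of the simplex, the discrepancy is comparable, at every sample size, to a counting quantity that does not involve the prior. When the minimum relative entropy distribution is unique, this gives a necessary and sufficient condition for the posterior law of the sample to approach independent draws from it, in relative entropy per observation. For a finitely supported random walk on a group, the condition holds almost surely exactly when the walk is Liouville. The method also compares return probabilities on every finitely generated group. On the logarithmic scale, a centered walk has the same order of decay as a symmetric one, provided both supports are finite, generate the group as a semigroup, and contain the identity.

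## 1. Introduction

A decision maker often receives a summary of a sample in place of the sample itself. Ben-Tal, Brown and Smith [1] studied summaries stating that the empirical distribution lies in a set $\Lambda$, which may be disjoint from the support $\Omega$ of the prior. They found that the posterior and the empirical distribution settle on the pair in $\Lambda\times\Omega$ that is closest in relative entropy. For such information, Bayesian inference and the principle of minimum relative entropy give the same long run answer.

Many summaries are not functions of the empirical distribution. A trend statistic, a rank statistic and a product of matrices all depend on the order of the observations. It is then unclear which constraints the principle should be given, and whether its answer is still the Bayesian one. Counting empirical distributions, which is the basis of [1], no longer bounds the likelihood from below.

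This paper answers both questions for every summary of a sample from a finite set that can be pooled over consecutive batches and allows the latest observation to be retracted. We call such a summary a record. A value $s$ of the record $T_n$ determines certain sample averages, and hence a constraint set $\Lambda_s$. We prove that

$$-\ln\Pr\{T_n=s\mid P=p\}=nI(\Lambda_s,p)+D,\qquad C^{-1}(1+\kappa(s))\le 1+D\le C(1+\kappa(s)).$$

Here $I(\Lambda_s,p)$ is the minimum relative entropy. The remainder $D$ is the relative entropy of the Bayesian law of the sample with respect to independent draws from the minimizer. The quantity $\kappa(s)$ is found by counting the samples with record $s$. We require that $p$ and some member of $\Lambda_s$ have all coordinates at least $\rho>0$, and $C$ depends only on $\rho$ and the record. Thus the two methods cannot be close for one such $p$ and far apart for another.

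It follows that the limit theorems of [1] hold for records with $\kappa=o(n)$ whose averages converge to an interior limit, and that this condition is necessary for their strong form. For independent data, the mean of $\kappa$ is comparable to the entropy of the record. For random walks on groups, agreement in the strong form is therefore equivalent to the Liouville property. The underlying estimate also compares, point by point, the transition probabilities of two walks with the same finite support and the same drift. No assumption on the growth or amenability of the group is needed.

Section 2 formulates the principle of minimum relative entropy for records. Section 3 reviews related work. Section 4 proves the comparison and convergence theorems, and section 5 treats groups. Section 6 concludes with the limits of the results.

## 2. The Principle of Minimum Relative Entropy for a Record

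Let $X=\{x_0,\dots,x_m\}$. Write $\bar S$ for the simplex of distributions on $X$, $S$ for its interior, and $S_\rho=\{p\in\bar S:\min_x p(x)\ge\rho\}$. The entropy of $q$ is $H(q)$, and

$$I(q,p)=\sum_x q(x)\ln\frac{q(x)}{p(x)},\qquad I(\Lambda,p)=\min_{q\in\Lambda}I(q,p).$$

The same notation is used for distributions on other finite sets. Norms are Euclidean.

A sample is a word $w$ in the letters of $X$. Its length is $|w|$, and $N(w)=(N_x(w))_{x\in X}$ is its vector of letter counts. We write $q^n$ for the product law and $q(w)=\prod_i q(w_i)$.

A *record* is a function $T$ on words which determines the length and has the following two properties. We write $u\sim v$ when $T(u)=T(v)$.

**(A1) Pooling.** If $u\sim u'$ and $v\sim v'$, then $uv\sim u'v'$.

**(A2) Retraction.** If $ux\sim vx$ for a letter $x$, then $u\sim v$.

Assigning an element of a group to each letter, and reporting the length and the ordered product, always gives a record. Examples are:

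- a sum $\sum_i g(X_i)$;
- that sum together with the trend statistic $\sum_i i\,g(X_i)$;
- for binary data, the number of ones together with the Mann–Whitney count of pairs $i<j$ with $X_i<X_j$;
- a product of invertible matrices.

Put

$$W=\operatorname{span}\{N(u)-N(v):u\sim v\}\subset\mathbb R^X .$$

The record determines the sample average of a function $f$ at every sample size exactly when $f\perp W$. We call such functions *additive*. Constants are additive.

Let $s$ be a value of the record of length $n$, and let $[s]$ be the set of words with this value. The distributions that match the reported averages form the set

$$\Lambda_s=\{q\in\bar S:\ q-N(w)/n\in W\},\qquad w\in[s],$$

which does not depend on the choice of $w$. The principle of minimum relative entropy replaces an initial distribution $p\in S$ by

$$\nu_s(p)=\operatorname*{argmin}_{q\in\Lambda_s}I(q,p).$$

We recall the standard description of this minimizer [2]. Suppose $\Lambda=(q_0+W)\cap\bar S$ with $q_0\in S$. The minimizer $\nu$ over $\Lambda$ is unique and lies in $S$, the function $\ln(\nu/p)$ is additive, and

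$$I(q,p)=I(q,\nu)+I(\nu,p)\qquad\text{for all }q\in\Lambda. \tag{1}$$

Two quantities will measure the remaining content of the record. The *surprise* of $s$ under $q$, and the *deficiency* of $s$, are

$$\sigma_q(s)=-\ln q^n([s]),\qquad \kappa(s)=n\max_{q\in\Lambda_s}H(q)-\ln\#[s].$$

The deficiency is akin to Martin-Löf's redundancy [3]. Subadditivity of entropy, applied to a uniformly chosen word of $[s]$, gives $0\le\kappa(s)\le n\ln(m+1)$.

## 3. Earlier Asymptotic Results

Conditional limit theorems for averages were proved in [4] and [5]. Csiszár [6] treated convex sets of distributions and introduced the strong form of convergence used below, in which the relative entropy from a product law is $o(n)$. Sharp rates given a sum appear in [7], and the posterior given a sample mean is studied in [8]. Recent extensions include [9] and [10]. Lauritzen [11] developed exponential families for statistics with values in a commutative semigroup. These conditional limit theorems concern sums or empirical distributions. The closest statements about the posterior under conflicting information are those of [1].

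A second line of work concerns random walks on groups. Kesten [12] showed that a symmetric walk has subexponentially decaying return probabilities exactly when the group is amenable. Dougall and Sharp [13] extended this criterion to nonsymmetric walks. Pittet and Saloff-Coste [14] showed that the type of decay is the same for all finitely supported symmetric generating walks. For centered nonsymmetric walks, Alexopoulos [15] obtained precise estimates on groups of polynomial growth, and Dungey [16] obtained off-diagonal upper bounds. We know of no earlier pointwise comparison valid on all groups, and no earlier lower bound on the return probabilities of centered walks that has the correct logarithmic order on all groups.

Two ideas in our proof have precedents. Karlsson and Ledrappier [17] and Erschler and Karlsson [18] construct homomorphisms from walks of small entropy. Föllmer [19] computes the relative entropy of a process in both directions of time. We combine these ideas at a single fixed value of the record. The error in the homomorphism property then turns out to be a product of a forward and a backward deviation, and so is of second order.

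We use the chain rule, Pinsker's inequality and the elementary bounds on types from [20].

## 4. Convergence Properties of Bayesian Inference from a Record

A distribution $P$ is drawn from a prior with compact support $\Omega\subset S$. Given $P$, the observations $X_1,X_2,\dots$ are independent with law $P$. We put $T_j=T(X_1\cdots X_j)$ and $V^n=N(X_1\cdots X_n)/n$. The law $q^n$ conditioned on $[s]$ is denoted by $\mu_{q,s}$.

The first lemma separates the minimum relative entropy from the rest of the likelihood.

**Lemma 1:** *Let $p\in S_\rho$, and let $s$ have length $n$ and satisfy $\Lambda_s\cap S_\rho\ne\emptyset$. Put $\nu=\nu_s(p)$ and $\rho'=\rho^{2/\rho}$. Then $\nu\in S_{\rho'}$, $\mu_{p,s}=\mu_{\nu,s}$, and*

$$\sigma_p(s)=nI(\Lambda_s,p)+\sigma_\nu(s),\qquad \sigma_\nu(s)=I(\mu_{p,s},\nu^n).$$

*If $p$ is uniform, then $\sigma_\nu(s)=\kappa(s)$.*

*Proof.* Take $q\in\Lambda_s\cap S_\rho$. By (1), for every letter $x$,

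$$\rho\ln(1/\nu(x))-\ln(m+1)\le I(q,\nu)\le I(q,p)\le\ln(1/\rho).$$

Since $m+1\le1/\rho$, this gives $\nu(x)\ge\rho'$.

The function $\ln(\nu/p)$ is additive, so $\nu(w)/p(w)=e^{nI(\nu,p)}$ for every $w\in[s]$. This proves $\mu_{p,s}=\mu_{\nu,s}$ and the first identity. The second holds because $\mu_{\nu,s}$ has constant density $e^{\sigma_\nu(s)}$ on $[s]$ with respect to $\nu^n$. For uniform $p$, substitute $\sigma_p(s)=n\ln(m+1)-\ln\#[s]$ and $I(q,p)=\ln(m+1)-H(q)$. ∎

In the next three lemmas we fix $q\in S$ and a value $s$ of length $n$. Probabilities and expectations refer to $\mu_{q,s}$, and $\sigma=\sigma_q(s)$. For a word $u$ of length $k$, define the forward and backward ratios

$$F_j^u=\frac{\Pr\{X_{j+1}\cdots X_{j+k}=u\mid T_j\}}{q(u)},\qquad B_j^u=\frac{\Pr\{X_{j-k+1}\cdots X_j=u\mid T_j\}}{q(u)},$$

for $0\le j\le n-k$ and $k\le j\le n$, respectively. The surprise controls both families of ratios.

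**Lemma 2:** *Given $T_j$, the words $X_1\cdots X_j$ and $X_{j+1}\cdots X_n$ are independent. For every word $u$ of length $k\le n$,*

$$\sum_j E(F_j^u-1)^2\le\frac{k\sigma}{2q(u)^2},\qquad \sum_j E(B_j^u-1)^2\le\frac{k\sigma}{2q(u)^2}.$$

*Proof.* By (A1), the event $\{T_j=t,\ T_n=s\}$ is the product of a set of prefixes and a set of suffixes. Since $q^n$ is a product law, the independence follows.

Write $\mathcal L$ for a conditional law and put

$$f_j=E\,I(\mathcal L(X_{j+1}\mid T_j),q),\qquad b_j=E\,I(\mathcal L(X_j\mid T_j),q).$$

We have $I(\mu_{q,s},q^n)=\sigma$. By the independence just proved, $\mathcal L(X_{j+1}\mid X_1,\dots,X_j)=\mathcal L(X_{j+1}\mid T_j)$. The chain rule from left to right therefore gives $\sum_jf_j=\sigma$.

By (A2), on $[s]$ the value $T_j$ is a function of $X_{j+1},\dots,X_n$. Hence $\mathcal L(X_j\mid X_{j+1},\dots,X_n)=\mathcal L(X_j\mid T_j)$. The chain rule from right to left gives $\sum_jb_j=\sigma$.

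For $l\ge j$, the variables $T_j,X_{j+1},\dots,X_l$ determine $T_l$ and are functions of $X_1,\dots,X_l$. For $l\le j$, the variables $T_j,X_{l+1},\dots,X_j$ determine $T_l$ by (A2) and are functions of $X_{l+1},\dots,X_n$. The chain rule within a block thus gives

$$E\,I(\mathcal L(X_{j+1}\cdots X_{j+k}\mid T_j),q^k)=f_j+\dots+f_{j+k-1},$$

$$E\,I(\mathcal L(X_{j-k+1}\cdots X_j\mid T_j),q^k)=b_{j-k+1}+\dots+b_j.$$

Apply Pinsker's inequality to the event that the block equals $u$, and sum over $j$. ∎

For a word $u$ of length $k\le n$, define

$$A_j(u)=\frac{\Pr\{X_{j+1}\cdots X_{j+k}=u\}}{q(u)},\qquad a(u)=\sum_{j=0}^{n-k}(A_j(u)-1).$$

For a single letter, $a(x)=EN_x/q(x)-n$. Pinsker's inequality alone bounds $a(u)$ by a multiple of $\sqrt{n\sigma}$. The next lemma shows that $a$ is additive up to an error of order $1+\sigma$, which can be much smaller.

**Lemma 3:** *If $u\sim v$, then $a(u)=a(v)$. If $u=u_1\cdots u_k$ with $k\le n$, and $q(u_i)\ge\rho$ for each $i$, then*

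$$\Big|a(u)-\sum_{i=1}^k a(u_i)\Big|\le k^2\rho^{-k}(1+\sigma).$$

*Proof.* Suppose $u\sim v$. By (A1), replacing $u$ by $v$ at a given position is a bijection between the words of $[s]$ containing $u$ there and those containing $v$ there. It multiplies probabilities by $q(v)/q(u)$. So $A_j(u)=A_j(v)$ for all $j$.

Now write $u=xz$, where $x$ is a letter and $|z|=k-1\ge1$. Conditioning on $T_{j+1}$ gives

$$A_j(xz)=E[B_{j+1}^xF_{j+1}^z],\qquad A_j(x)=EB_{j+1}^x,\qquad A_{j+1}(z)=EF_{j+1}^z.$$

Summing over $j$ yields the identity

$$a(xz)-a(x)-a(z)=\sum_{j=1}^{n-k+1}E[(B_j^x-1)(F_j^z-1)]-\sum_{j=n-k+1}^{n-1}(A_j(x)-1)-(A_0(z)-1). \tag{2}$$

By the Cauchy–Schwarz inequality and Lemma 2, the first sum is at most $k\rho^{-k}\sigma$ in absolute value. Each of the remaining $k$ terms is at most $\rho^{-k}$ in absolute value. Hence $|a(xz)-a(x)-a(z)|\le k\rho^{-k}(1+\sigma)$. Removing one letter at a time completes the proof. ∎

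The approximate additivity bounds the derivative of the log-likelihood in every direction that preserves the additive averages.

**Lemma 4:** *There is a constant $K$, depending only on $\rho$ and the record, such that for all $q\in S_\rho$, all $s$ and all $d\in W$,*

$$\Big|\sum_x d(x)\,\frac{EN_x}{q(x)}\Big|\le K\|d\|\,(1+\sigma_q(s)).$$

*Proof.* Fix a basis of the finite dimensional space $W$ consisting of vectors $N(u)-N(v)$ with $u\sim v$. It suffices to treat one such vector $d$. Let $k=|u|=|v|$.

If $n<k$, the left side is at most $k\|d\|/\rho$. If $n\ge k$, then since $\sum_xd(x)=0$, the left side equals $|\sum_ia(u_i)-\sum_ia(v_i)|$. By Lemma 3 this is at most $2k^2\rho^{-k}(1+\sigma)$. ∎

Integrating this bound gives the first main result. It is uniform in the sample size and in the value of the record, however atypical that value may be.

**Theorem 1 (Comparison of Likelihoods):** *Let $q,r\in S_\rho$ give the same mean to every additive function. Then, for every value $s$ of every length,*

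$$e^{-K\|r-q\|}\le\frac{1+\sigma_r(s)}{1+\sigma_q(s)}\le e^{K\|r-q\|}.$$

*Proof.* The vector $d=r-q$ lies in $W$, and $q_t=q+td\in S_\rho$ for $0\le t\le1$. Differentiating $q_t^n([s])=\sum_{w\in[s]}\prod_xq_t(x)^{N_x(w)}$ gives

$$\frac{d}{dt}\sigma_{q_t}(s)=-\sum_xd(x)\frac{E_tN_x}{q_t(x)}, \tag{3}$$

where $E_t$ refers to $\mu_{q_t,s}$. By Lemma 4, the derivative of $\ln(1+\sigma_{q_t}(s))$ is at most $K\|d\|$ in absolute value. ∎

Theorem 1 allows every initial distribution to be compared with the uniform one, for which the remainder in Lemma 1 is the deficiency.

**Theorem 2 (Bayesian Inference and Minimum Relative Entropy at a Fixed Sample Size):** *There is a constant $C$, depending only on $\rho$ and the record, with the following properties. Let $p\in S_\rho$, and let $s$ have length $n\ge1$ and satisfy $\Lambda_s\cap S_\rho\neq\emptyset$. Put $\nu=\nu_s(p)$.*

*(a) We have $-\ln\Pr\{T_n=s\mid P=p\}=nI(\Lambda_s,p)+I(\mu_{p,s},\nu^n)$, and*

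$$C^{-1}(1+\kappa(s))\le1+I(\mu_{p,s},\nu^n)\le C(1+\kappa(s)).$$

*(b) We have $\|E[V^n\mid T_n=s,P=p]-\nu\|\le C(1+\kappa(s))/n$.*

*(c) Every law $\mu$ on $[s]$ satisfies $1+I(\mu,p^n)\ge C^{-1}(1+\kappa(s))$.*

*Proof.* Let $\nu_0$ be the minimizer that corresponds to the uniform distribution. By Lemma 1, $\nu$ and $\nu_0$ lie in $\Lambda_s\cap S_{\rho'}$, and $\sigma_{\nu_0}(s)=\kappa(s)$. Theorem 1, applied to $\nu$ and $\nu_0$, proves (a).

For (b), let $d=E[V^n\mid T_n=s,P=p]-\nu$. Since $V^n\in\Lambda_s$ on $[s]$, we have $d\in W$. Apply Lemma 4 with $q=\nu$ and with $\rho'$ in place of $\rho$:

$$n\|d\|^2\le n\sum_x\frac{d(x)^2}{\nu(x)}=\sum_xd(x)\frac{EN_x}{\nu(x)}\le K\|d\|(1+\sigma_\nu(s)).$$

Now use (a).

For (c), note that $I(\mu,p^n)=I(\mu,\mu_{p,s})+\sigma_p(s)\ge\sigma_\nu(s)$, and use (a) again. ∎

We now let the sample size grow. Consider values $s_n$ of length $n$ whose averages converge to an interior limit. By this we mean that there are $q_n\in\Lambda_{s_n}$ with $q_n\to q\in S$. Put $\Lambda=(q+W)\cap\bar S$. Let $M$ be the set of pairs $(\nu,p)$ that minimize $I(\nu,p)$ over $\Lambda\times\Omega$. Let $\mu_n$ be the posterior law of $X_1\cdots X_n$ given $T_n=s_n$. The sets $\Lambda$ and $\Omega$ may be disjoint.

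**Theorem 3 (Convergence of the Posterior and of the Sample):** *Let $s_n$ be as above.*

*(a) If $\kappa(s_n)=o(n)$, then every neighborhood of $M$ has posterior probability tending to $1$ for the pair $(V^n,P)$.*

*(b) Suppose that all pairs in $M$ have the same first member $\nu^*$. Then*

$$I(\mu_n,(\nu^*)^n)=o(n)\quad\text{if and only if}\quad\kappa(s_n)=o(n).$$

*Proof.* The first member of any pair in $M$ lies in $S$, by section 2. Choose $\rho$ so that $S_\rho$ contains $\Omega$, all but finitely many $q_n$, and, in part (b), $\nu^*$.

(a) Let $I^*$ be the minimum value, take $(\nu_0,p_0)\in M$, and fix $\delta>0$. For large $n$, the vector $\nu_0+q_n-q$ lies in $\Lambda_{s_n}$, and it tends to $\nu_0$. So there is a neighborhood $U$ of $p_0$ in $\Omega$ on which $I(\Lambda_{s_n},p)\le I^*+\delta$ for all large $n$. The set $U$ has positive prior probability. By Theorem 2(a),

$$\Pr\{T_n=s_n\}\ge\Pr\{P\in U\}\,e^{-n(I^*+\delta)-C(1+\kappa(s_n))}\ge e^{-n(I^*+2\delta)}$$

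for large $n$.

Let $Z$ be a closed subset of $\bar S\times\Omega$ disjoint from $M$. Every limit point of points of the sets $\Lambda_{s_n}$ lies in $\Lambda$. By compactness, if $\delta$ is small and $n$ is large, then $I(\nu,p)\ge I^*+3\delta$ for all $(\nu,p)\in Z$ with $\nu\in\Lambda_{s_n}$. There are at most $(n+1)^{m+1}$ values of $V^n$, and $\Pr\{V^n=\nu\mid P=p\}\le e^{-nI(\nu,p)}$. Hence

$$\Pr\{(V^n,P)\in Z\mid T_n=s_n\}\le(n+1)^{m+1}e^{-n\delta}\to0 .$$

(b) Necessity is Theorem 2(c) with $p=\nu^*$. For sufficiency, note that $\mu_n$ is the posterior mixture of the laws $\mu_{p,s_n}$. With $\nu=\nu_{s_n}(p)$,

$$I(\mu_{p,s_n},(\nu^*)^n)=\sigma_\nu(s_n)+\sum_xEN_x\ln\frac{\nu(x)}{\nu^*(x)}\le C(1+\kappa(s_n))+\frac n\rho\|\nu-\nu^*\|.$$

By Theorem 2(b), the posterior mean of $\|\nu_{s_n}(P)-\nu^*\|$ exceeds that of $\|V^n-\nu^*\|$ by at most $o(1)$. The latter tends to zero by (a). Convexity of relative entropy completes the proof. ∎

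It remains to evaluate the deficiency when the data are in fact independent with some law $q\in S$, which need not lie in $\Omega$. Let $H_n=E\,\sigma_q(T_n)$ be the entropy of $T_n$ under $q$.

By (A1), the surprise of the record of a concatenation is at most the sum of the surprises of the records of its parts. Kingman's subadditive ergodic theorem [21] therefore gives

$$\sigma_q(T_n)/n\to h=\lim H_n/n\qquad\text{almost surely.} \tag{4}$$

The averages converge almost surely in the sense of Theorem 3, with $q_n=V^n$.

**Theorem 4 (Deficiency and the Entropy of the Record):** *Let the data be independent with law $q\in S$. There is a constant $C$, depending on $q$ and the record, such that for all $n$,*

$$C^{-1}(1+H_n)\le1+E\kappa(T_n)\le C(1+H_n).$$

*If $h=0$, then $\kappa(T_n)=o(n)$ almost surely. If $h>0$, then $\liminf\kappa(T_n)/n>0$ almost surely.*

*Proof.* Put $\rho=\frac12\min_xq(x)$. On the event $V^n\in S_\rho$, Theorem 2(a) shows that $1+\kappa(T_n)$ is within a constant factor of

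$$1+\sigma_q(T_n)-nI(\Lambda_{T_n},q).$$

Moreover $0\le I(\Lambda_{T_n},q)\le I(V^n,q)$. The right side tends to zero almost surely, and the chi-square bound on relative entropy gives $nE\,I(V^n,q)\le m$.

The complementary event has exponentially small probability, and on it both $\kappa(T_n)$ and $\sigma_q(T_n)$ are $O(n)$. Taking expectations proves the inequalities. The almost sure statements follow from (4). ∎

For example, the trend and Mann–Whitney records of section 2 take polynomially many values, so $E\kappa(T_n)=O(\ln n)$. Theorem 2(b) then places the conditional mean of $V^n$ within $O((\ln n)/n)$ of the minimum relative entropy distribution, on average over the record.

## 5. Records with Values in a Group

Let $X$ be a finite subset of a group $G$ that contains the identity $e$ and generates $G$ as a semigroup. The record consists of $n$ and the product $Y_n=X_1\cdots X_n$, whose law is the convolution power $q^{*n}$.

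The additive functions are the restrictions to $X$ of homomorphisms $G\to\mathbb R$, plus constants. To see this, let $f$ be additive. Padding words with $e$ shows that $\sum_i(f(w_i)-f(e))$ depends only on the product of $w$, and so defines a homomorphism. The converse is immediate.

We say that two distributions have the *same drift* if they give the same mean to every homomorphism $G\to\mathbb R$. A distribution is *centered* if all these means vanish. The walk is *Liouville* if every bounded function $f$ on $G$ with $f(g)=\sum_xq(x)f(gx)$ for all $g$ is constant. For a finitely supported generating $q$, the walk is Liouville if and only if $h=0$ [22,23].

**Theorem 5 (Agreement and the Liouville Property):** *Let the data be independent with law $q\in S$.*

*(a) If the walk is Liouville, then almost surely $\kappa(T_n)=o(n)$, and the convergence statements of Theorem 3 hold for every prior with compact support in $S$.*

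*(b) If it is not Liouville, then almost surely $\liminf I(\mu_n,r^n)/n>0$ for every such prior and every $r\in S$.*

*(c) If it is not Liouville and $q$ is centered, then even the conclusion of Theorem 3(a) fails with positive probability, for some prior concentrated at a single point.*

*Proof.* Parts (a) and (b) follow from Theorems 2(c), 3 and 4.

For (c), let $r=(q+\delta_e)/2$, which lies in $S$ and is centered. Define

$$R_n=\{g\in G:\ q^{*k}(g)\ge e^{-0.9hn}\text{ for some }0\le k\le n\}.$$

This set has at most $(n+1)e^{0.9hn}$ elements. Therefore

$$\Pr\{Y_n\in R_n,\ \sigma_q(T_n)\ge0.95hn\}\le(n+1)e^{-0.05hn}.$$

By (4) and the Borel–Cantelli lemma, almost surely $Y_n\notin R_n$ for large $n$.

Choose $l$ with $H_l\le1.1hl$. For $k\le2n/3$, subadditivity bounds $\sigma_q(T_k)$ by a constant plus a sum of at most $2n/(3l)$ independent, bounded, nonnegative variables of mean $H_l$. By Hoeffding's inequality, $q^{*k}(G\setminus R_n)$ is exponentially small in $n$, uniformly over these $k$. Now $r^{*n}$ is the mixture of the $q^{*k}$ with binomial$(n,1/2)$ weights. Hence $r^{*n}(G\setminus R_n)\le e^{-2cn}$ for some $c>0$ and all large $n$.

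The mean of $\mathbf 1\{Y_n\notin R_n\}\,r^{*n}(Y_n)/q^{*n}(Y_n)$ is thus at most $e^{-2cn}$. Markov's inequality and the Borel–Cantelli lemma give, almost surely,

$$\sigma_r(T_n)-\sigma_q(T_n)\ge cn\qquad\text{for large }n. \tag{5}$$

Put $q_t=q+t(r-q)$, which lies in $\Lambda$. For the prior concentrated at $q_t$ we have $M=\{(q_t,q_t)\}$. Suppose that the conclusion of Theorem 3(a) held almost surely for each $t\in[0,1]$. Then the right side of (3), divided by $n$, would tend almost surely to $-\sum_x(r-q)(x)=0$ for each $t$. It is uniformly bounded, so $(\sigma_r(T_n)-\sigma_q(T_n))/n$ would tend to zero in $L^1$. This contradicts (5). ∎

Theorem 1 already compares two walks with the same support and drift. To compare different supports, we need a one-sided form of Lemma 3 in which one letter may be arbitrarily rare. The notation is that of Lemmas 2 and 3.

**Lemma 5:** *Let $x\in X$ be the product of the letters of $v=v_1\cdots v_k$, where $2\le k\le n$. Let $q\in S$ give probability at least $\rho$ to $e$ and to each $v_i$. Then*

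$$a(x)+(k-1)a(e)-\sum_ia(v_i)\ge-C(1+\sigma),$$

*where $C$ depends only on $k$ and $\rho$.*

*Proof.* Let $z$ be the word consisting of $k-1$ letters $e$. Then $xz\sim v$, so $a(xz)=a(v)$. Lemma 3 applies to $z$ and to $v$. It therefore suffices to bound the right side of (2) from above by $C(1+\sigma)$. Its last $k$ terms contribute at most $k$.

Fix $1\le j\le n-k+1$ and put $l=j+k-1$. Write $\pi_j(g)=\Pr\{Y_j=g\}$ under $\mu_{q,s}$, and regard the ratios as functions of $g$. Fix $g$ with $\pi_j(g)>0$ and put $F=F_j^z(g)$.

If $F<1/2$, then since $B_j^x\ge0$,

$$(B_j^x-1)(F-1)\le1-F\le2(F-1)^2.$$

If $F\ge1/2$, then $\pi_l(g)>0$. Put $B=B_l^z(g)$ and $B'=B_l^v(g)$, both of which lie in $[0,\rho^{-k}]$. Explicitly,

$$B=\frac{q^{*j}(g)}{q^{*l}(g)},\qquad B'=\frac{q^{*(j-1)}(gx^{-1})}{q^{*l}(g)},\qquad B_j^x(g)=\frac{B'}{B}.$$

Also $\pi_jF=\pi_lB$ at $g$, because both sides equal $\Pr\{Y_j=g,\ X_{j+1}\cdots X_l=z\text{ as words}\}/q(z)$. Hence

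$$\pi_j\,(B_j^x-1)(F-1)=\pi_l\,(B'-B)\,\frac{F-1}{F}.$$

There are two cases.

- If $B<1/2$, use $|F-1|/F\le1$. The expression is at most $\rho^{-k}\pi_l\le4\rho^{-k}\pi_l(B-1)^2$.
- If $B\ge1/2$, then $\pi_l\le2F\pi_j$. The expression is at most $\frac12\pi_l(B'-B)^2+2\pi_j(F-1)^2$.

Summing over $g$ gives

$$E[(B_j^x-1)(F_j^z-1)]\le C\big[E(F_j^z-1)^2+E(B_l^z-1)^2+E(B_l^v-1)^2\big].$$

Sum over $j$ and apply Lemma 2. ∎

**Theorem 6 (Comparison of Random Walks):** *Let $q$ and $r$ be finitely supported distributions on a group $G$ with the same drift. Suppose that $e\in\operatorname{supp}q\subset\operatorname{supp}r$ and that $\operatorname{supp}q$ generates $G$ as a semigroup. Then there is a constant $C$ such that*

$$r^{*n}(g)\ge e^{-C}\,q^{*n}(g)^{C}\qquad\text{for all }g\in G\text{ and }n\ge1.$$

*Proof.* Put $X=\operatorname{supp}r$ and $X_0=\operatorname{supp}q$. Choose $k\ge2$ such that every $x\in X$ is the product of a word $v_x$ of exactly $k$ letters from $X_0$. We may assume that $q^{*n}(g)>0$. We may also assume that $n\ge k$, since the finitely many remaining cases can be absorbed in $C$.

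With $z$ as in Lemma 5, let

$$d=\sum_{x\in X\setminus X_0}\big(N(xz)-N(v_x)\big)\in W,\qquad q_t=q+td.$$

Put $\rho=\frac12\min_{X_0}q$. For some $t_0>0$ and all $0<t\le t_0$, the distribution $q_t$ is positive on $X$ and at least $\rho$ on $X_0$.

Let $s=(n,g)$. By (3) and Lemma 5,

$$\frac{d}{dt}\sigma_{q_t}(s)\le C_1(1+\sigma_{q_t}(s)),$$

with $C_1$ independent of $t$, $n$ and $g$. The surprise is continuous at $t=0$, so $1+\sigma_{q_{t_0}}(s)\le e^{C_1t_0}(1+\sigma_q(s))$. Finally, $q_{t_0}$ and $r$ are positive on $X$ and have the same drift, so Theorem 1 compares them. ∎

Taking $g=e$ determines the logarithmic order of the return probability of every such centered walk.

**Corollary (Return Probabilities of Centered Walks):** *Let $q$ and $r$ have finite supports that contain $e$ and generate $G$ as a semigroup. Suppose that $q$ is symmetric and $r$ is centered. Put $\gamma_q(n)=1-\ln q^{*n}(e)$, and define $\gamma_r$ likewise. Then there is a constant $C$ such that*

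$$C^{-1}\gamma_q(n)\le\gamma_r(n)\le C\gamma_q(n)\qquad\text{for all }n.$$

*Proof.* Choose $k$ with $\operatorname{supp}q\subset\operatorname{supp}r^{*k}$ and $\operatorname{supp}r\subset\operatorname{supp}q^{*k}$. All four measures are centered. Theorem 6 gives $\gamma_r(kn)\le C\gamma_q(n)$ and $\gamma_q(kn)\le C\gamma_r(n)$.

By symmetry, $q^{*2n}(e)$ is nonincreasing, and $q(e)q^{*2n}(e)\le q^{*(2n+1)}(e)\le q^{*2n}(e)$. Hence $\gamma_q(n')\le\gamma_q(n)+C$ whenever $n'\le n$. Since $r(e)>0$, we also have $\gamma_r(n)\le\gamma_r(k\lfloor n/k\rfloor)+C$. Both inequalities follow. ∎

Combined with [12], the corollary shows that $\gamma_r(n)=o(n)$ exactly when $G$ is amenable. This is the criterion of [13] for these walks, and the corollary supplies the rate. For example, on a polycyclic group of exponential growth, $\gamma_q(n)$ has order $n^{1/3}$ [24,25]. The same is therefore true of every centered walk covered by the corollary.

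## 6. Conclusions

A decision maker who holds a record can apply the principle of minimum relative entropy to the averages that the record determines. The deficiency measures, up to a constant factor, how far the result is from the Bayesian law of the sample. It can be found before any prior is chosen. When it is small compared with the sample size, the conclusions of [1] survive even though the information depends on the order of the data.

Neither assumption on the record can simply be dropped. The following two statistics of binary data show this.

- Report the length, the first and last letters, and the number of adjacent pairs $01$. Then (A1) holds and (A2) fails.
- Report the length and the number of ones at even positions. Then (A2) holds and (A1) fails.

In both cases only constants are additive. The most likely value under $(1/2,1/2)$ has surprise $O(\ln n)$. The law $(1/3,2/3)$ changes the limiting frequency of the reported count, so it gives that value a surprise of order $n$. Thus Theorem 1 fails.

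The constants must also depend on $\rho$. On a free group of rank two, the value $e$ has no surprise under $\delta_e$, but has surprise of order $n$ under the lazy simple walk.

The necessity statement in Theorem 3(b) concerns the strong form of convergence. The weaker conclusion of Theorem 3(a) can hold with a large deficiency, as it does when the whole sample is reported. Theorem 5(c) shows that this cannot happen for all priors in the case of a centered walk on a group.

Finally, we have assumed a finite sample space and a known sample size, and we have not identified the best constants. For sums, and for groups of polynomial growth, local limit theorems such as those in [7] and [15] are sharper than our bounds.
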